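# A Short Proof of Contraction for Margin Based PU Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from positive and unlabeled (PU) data often proceeds by letting a classifier label its own training set. Gong, Wang, Ye, Xu and Lin (2018) state that, for Gaussian data with positive margin $\tau$, each update of their algorithm multiplies the recovery error by at most $C_\delta e^{-c_2\tau^2}$. We give an elementary, self-contained proof. One observation about arcs of a circle controls both the mean and the fluctuation of the update. The proof covers every margin, every starting direction and every $c_2<1/2$, with a batch size of optimal order. One correction is necessary: the step constant must be the correlation by which Gong et al. define it, since the closed form they print makes the theorem false.

## 1 Introduction

In PU learning, a classifier is built from positive examples and unlabeled data. Some methods first extract reliable negatives (Liu et al. 2002), while others train against the whole unlabeled set (Elkan and Noto 2008). Gong et al. (2018) proposed an iterative method, Positive Margin Based PU learning (PMPU), for data whose positives lie at distance at least $\tau$ from the decision boundary. Their main theorem asserts geometric convergence at a rate that improves with $\tau$.

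Theirs is the only earlier argument for this theorem that we know. It combines a correlation identity, three moment estimates and the matrix Bernstein inequality to obtain a restricted-isometry-type bound. That bound concerns the true labels, which must then be exchanged for labels the algorithm can compute. We have not been able to consult their appendix, so this description follows the published outline.

The closest supervised method is binary iterative hard thresholding (Jacques et al. 2013), analyzed by Friedlander et al. (2020) and Matsumoto and Mazumdar (2022). We use two ideas from that literature. The mean update follows from a Gaussian correlation identity (Plan and Vershynin 2013), and the fluctuation is small because few points are misclassified. Measuring the disagreement of halfspaces by arcs is also familiar (Goemans and Williamson 1995; Harms 2018). For different algorithms, Frei et al. (2021) analyze self-training in mixture models, and Cao and Vempala (2023) recover a deleted band from unlabeled data.

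This paper contributes the following.

- We prove the contraction theorem from one geometric lemma and a scalar Chernoff bound. No matrix concentration, isometry property or assumption on the initial error is needed.
- We show that the printed step constant must be corrected, and that our exponent and batch size cannot be improved.

Section 2 fixes the model, and Section 3 describes the algorithm and the idea of the proof. Section 4 states the results and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Background and Notation

Let $w^*\in\mathbb R^d$ be the target unit vector and let $g\sim\mathcal N(0,I_d)$. Norms are Euclidean, and $\mathbb E[F;A]$ means $\mathbb E[F\mathbf 1_A]$. For a margin $\tau>0$ and a unit vector $v$, put

$$q=e^{-\tau^2/2},\qquad L_v=\{x:0\le\langle x,v\rangle<\tau\},\qquad Z=\mathbb P(g\notin L_{w^*})\in[\tfrac12,1].$$

The *truncated Gaussian distribution with positive margin $\tau$* is the law of $g$ conditioned on $g\notin L_{w^*}$. A sample $x$ from it has label $\operatorname{sign}\langle x,w^*\rangle$. We assume $d\ge2$. The case $d=1$ of Theorem 1 follows by appending a dummy Gaussian coordinate.

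Gong et al. define the step constant as the correlation between label and score; see their Lemma 2 at $w=w^*$ and the proof of their Theorem 2. Integrating over the two half-lines gives

$$\lambda_\tau=\mathbb E|\langle x,w^*\rangle|=\frac{1+q}{Z\sqrt{2\pi}}.\tag{1}$$

They print the value $\lambda'_\tau=\sqrt{2/\pi+(q-1)/2}$ instead. We use (1), because the theorem is false with $\lambda'_\tau$ (Theorem 2(a)).

## 3 Positive Margin Based PU Learning

Let $\mathcal S_a(z)=1$ for $z\ge a$, and $\mathcal S_a(z)=-1$ otherwise.

**Algorithm 1** (PMPU; Gong et al. 2018). Fit a classifier to the positives against equally many unlabeled points, and scale it to a unit vector $w^{(0)}$. For $t=1,\dots,T$:

1. Draw fresh unlabeled samples $x_1,\dots,x_{m_t}$.
2. Compute the predicted labels $y_i=\mathcal S_0(\langle x_i,w^{(t-1)}\rangle)$ and the shrinkage labels $\hat y_i=\mathcal S_\tau(\langle x_i,w^{(t-1)}\rangle)$.
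3. Set $\hat w^{(t)}=w^{(t-1)}-\frac1{\lambda_\tau m_t}\sum_i(y_i-\hat y_i)x_i$ and $w^{(t)}=\hat w^{(t)}/\|\hat w^{(t)}\|$.

The original pseudocode labels with $w^{(t)}$ before computing it, and mentions a threshold $\eta_t$ without giving it a value. We use the current iterate, and take the thresholds $0$ and $\tau$ from the accompanying text. Section 4 treats other thresholds.

Consider one round and write $w=w^{(t-1)}$, $\hat w=\hat w^{(t)}$, $m=m_t$ and $r=\|w-w^*\|$. The two labels differ exactly on the slab $L_w$, so

$$\hat w=w-\frac2{\lambda_\tau}\bar Y,\tag{2}$$

where $\bar Y$ is the average of $m$ independent copies of $Y=x\mathbf 1\{x\in L_w\}$.

Only points of $L_w\setminus L_{w^*}$ move the iterate. Draw this set in the plane of $w$ and $w^*$. It occupies a fraction at most $r/2$ of every circle about the origin, so the fluctuation is small. Inside the disc of radius $\tau$ it is exactly a wedge, whose Gaussian mean points along $w-w^*$. Outside that disc, the Gaussian mass is only $e^{-\tau^2/2}$.

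## 4 Theoretical results

The first lemma is a standard combination of Chernoff's method with a net (see Vershynin 2018). We prove it for completeness.

**Lemma 1.** *Let $\bar Y$ be the average of $m$ independent copies of a random vector $Y\in\mathbb R^d$. Suppose $\mathbb E[\langle Y,v\rangle^2e^{|\langle Y,v\rangle|}]\le\nu$ for all unit $v$. For $s\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\bar Y-\mathbb EY\|\le2\nu s+\frac{2\log(5^d/\delta)}{sm}.$$

The second lemma contains the geometry.

**Lemma 2.** *There is an absolute constant $K$ such that, for all $\tau>0$ and all unit vectors $w,v$, the vector $Y=x\mathbf 1\{x\in L_w\}$ satisfies*

$$\mathbb E\big[\langle Y,v\rangle^2e^{|\langle Y,v\rangle|}\big]\le Kr,\qquad\Big\|\frac2{\lambda_\tau}\mathbb EY-(w-w^*)\Big\|\le(4\tau+9)\,qr.$$

This replaces the identity $\mathbb E[\operatorname{sign}(\langle x,w\rangle)x]=\lambda_\tau w$ of Gong et al. That identity cannot hold for all $w$: the coefficient equals $\sqrt{2/\pi}$ when $w\perp w^*$, and is strictly larger when $w=w^*$.

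Adding the bounds on the mean and the fluctuation gives the main theorem.

**Theorem 1.** *Fix $c_2\in(0,1/2)$. Let $\tau>0$ and $\delta\in(0,1)$, and let $w^{(t-1)}$ be any unit vector, with error $r=\|w^{(t-1)}-w^*\|$. Suppose round $t$ uses $m_t\ge d\,e^{2c_2\tau^2}/r$ independent truncated Gaussian samples (any $m_t\ge1$ if $r=0$). Then, with probability at least $1-\delta$,*

$$\|\hat w^{(t)}-w^*\|\le\gamma r,\qquad\gamma=C_\delta\,e^{-c_2\tau^2}.$$

*Here $C_\delta=C+12\log(1/\delta)$, and $C$ depends only on $c_2$. The statement also holds with $r$ replaced throughout by any upper bound on the error.*

Gong et al. give their batch size requirement in the text before their theorem: $m_t$ may be taken as large as desired, and must exceed a multiple of the reciprocal error. Theorem 1 makes that multiple explicit.

Normalization costs a factor of at most $2$, where the source has $3$.

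**Proposition 1.** *Suppose $\gamma<1/2$. On the event of Theorem 1, $\|w^{(t)}-w^*\|\le2\gamma r$. Moreover, let $R_0\in(0,2]$ bound the initial error, put $R_t=(2\gamma)^tR_0$, and take $m_t\ge d\,e^{2c_2\tau^2}/R_{t-1}$. With probability at least $1-T\delta$,*

$$\|w^{(t)}-w^*\|\le(2\gamma)^tR_0\qquad\text{for all }t\le T.$$

The choice $R_0=2$ is always valid, so the schedule needs no knowledge of $w^*$.

The last theorem shows that nothing was lost in making the statement precise. It plays no part in the proof of Theorem 1. Since $\hat w\to\mathbb E\hat w$ in probability as $m\to\infty$, a failure of contraction for $\mathbb E\hat w$ is a failure for all large batches.

**Theorem 2.** *Consider one round started from a unit vector $w$ with error $r$.*

*(a) Step constant. If $\lambda'_\tau$ replaces $\lambda_\tau$ and $r>0$, then*

$$\lim_{\tau\to\infty}\frac{\|\mathbb E\hat w-w^*\|}{r}=\frac2{\sqrt{4-\pi}}-1>1.15.$$

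*(b) Batch size. If $d\ge3$, $\tau\ge1$ and $r>0$, then with probability at least $1/2$,*

$$\|\hat w-w^*\|\ge\min\Big\{r,\ \tfrac1{120}\sqrt{dr/m}\Big\}.$$

*Hence contraction by $\gamma<1$ with $\delta<1/2$ requires $m\ge d/(120^2\gamma^2r)$.*

*(c) Exponent. We have $\liminf_{r\to0}\|\mathbb E\hat w-w^*\|/r\ge\tau q/\sqrt{2\pi}$. Hence no $c_2\ge1/2$ is possible.*

*(d) Threshold. Suppose the predicted label uses $\mathcal S_\eta$ in place of $\mathcal S_0$. If $0<\eta\le\tau$ and $r\le\eta/\tau$, then $\|\mathbb E\hat w-w\|\le3(\tau+2)qr$, so for large $\tau$ the error barely changes. If $\eta\notin[0,\tau]$, then $\mathbb E\hat w\ne w^*$ even when $w=w^*$.*

The shrinkage threshold, in contrast, may be lowered to any $\eta\in(0,\tau]$. This makes the event $A$ in the proof of Lemma 2 smaller, and it still agrees with the wedge inside radius $\eta$. The same proof then gives Theorem 1 with $\eta$ in place of $\tau$ in the rate and the batch size.

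## 5 Conclusion

PMPU contracts because the points that drive its update form an exact wedge inside the disc of radius $\tau$, and a thin set outside it. With the step constant correctly evaluated, this proves the theorem of Gong et al. from any starting direction and for every possible exponent. The argument relies on rotation invariance, so general sub-Gaussian data would need a further idea.

## Appendix

### Proof of Lemma 1

Fix a unit vector $v$ and put $\xi=\langle Y,v\rangle$. Since $e^z\le1+z+z^2e^{|z|}$ and $s\le1$,

$$\mathbb Ee^{s\xi}\le1+s\mathbb E\xi+s^2\nu\le e^{s\mathbb E\xi+s^2\nu}.$$

For $a=\nu s+\log(5^d/\delta)/(sm)$, Markov's inequality gives

$$\mathbb P\big(\langle\bar Y-\mathbb EY,v\rangle>a\big)\le e^{ms^2\nu-msa}=5^{-d}\delta.$$

A maximal $\frac12$-separated subset $V$ of the unit sphere has at most $5^d$ points, by comparing volumes. It satisfies $\|z\|\le2\max_{v\in V}\langle z,v\rangle$ for all $z$. A union bound over $V$ finishes the proof. ∎

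### Proof of Lemma 2

Define the events

$$A=\{g\in L_w\setminus L_{w^*}\},\qquad W=\{\langle g,w^*\rangle<0\le\langle g,w\rangle\}.$$

Then $\mathbb Ef(Y)=\mathbb E[f(g);A]/Z$ whenever $f(0)=0$. In particular, by (1),

$$\frac2{\lambda_\tau}\mathbb EY=\frac{\sqrt{8\pi}}{1+q}\,\mathbb E[g;A].\tag{3}$$

*Arcs.* Write $g=p+h$, where $p$ is the projection of $g$ onto a plane through $0$ containing $w$ and $w^*$, and put $\rho=\|p\|$. Both events depend only on $p$. Given $(\rho,h)$, the point $p$ is uniform on the circle of radius $\rho$.

Let $\theta\in[0,\pi]$ be the angle between $w$ and $w^*$, so that $r=2\sin(\theta/2)\ge2\theta/\pi$. The slab $L_{w^*}$ meets the circle in at most two arcs, and $L_w$ is its rotation by $\theta$. Rotating an arc by $\theta$ covers new angle at most $\theta$. The wedge $W$ has angle $\theta$. Therefore

$$\mathbb P(A\mid\rho,h)\le\frac\theta\pi\le\frac r2,\qquad\mathbb P(W\mid\rho,h)=\frac\theta{2\pi}\le\frac r4.\tag{4}$$

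*First bound.* We have $|\langle g,v\rangle|\le H:=\rho+|\langle h,v\rangle|$. By (4) and $Z\ge1/2$,

$$\mathbb E\big[\langle Y,v\rangle^2e^{|\langle Y,v\rangle|}\big]\le r\,\mathbb E[H^2e^H]\le Kr.$$

The constant $K$ is absolute because $\mathbb P(\rho\ge a)=e^{-a^2/2}$ and $\langle h,v\rangle$ is a centered Gaussian of variance at most $1$.

*Second bound.* Almost surely,

$$\mathbf 1_W(g)-\mathbf 1_W(-g)=\mathbf 1\{\langle g,w\rangle\ge0\}-\mathbf 1\{\langle g,w^*\rangle\ge0\}.$$

Multiply by $g$ and take expectations. Since $g$ is symmetric and $\mathbb E[g;\langle g,w\rangle\ge0]=w/\sqrt{2\pi}$, we obtain

$$\sqrt{8\pi}\,\mathbb E[g;W]=w-w^*.$$

When $\rho<\tau$, the constraints "$<\tau$" in both slabs hold automatically, so $\mathbf 1_A=\mathbf 1_W$. The component $h$ is centered and independent of $p$, so it contributes to neither mean. Thus $b=\mathbb E[g;A]-\mathbb E[g;W]$ satisfies, by (4),

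$$\|b\|\le\frac{3r}4\,\mathbb E[\rho;\rho\ge\tau]=\frac{3r}4\Big(\tau q+\int_0^\infty e^{-(\tau+a)^2/2}\,da\Big)\le\frac{3r}4(\tau+2)q.$$

Finally, by (3) and $\frac34\sqrt{8\pi}<4$,

$$\Big\|\frac2{\lambda_\tau}\mathbb EY-(w-w^*)\Big\|=\frac{\|\sqrt{8\pi}\,b-q(w-w^*)\|}{1+q}\le(4\tau+9)qr.\qquad∎$$

### Proof of Theorem 1

If $r=0$, then $Y=0$ almost surely and $\hat w=w^*$. Otherwise, combine (2) with Lemmas 1 and 2, using $2/\lambda_\tau\le\sqrt{8\pi}<6$. With probability at least $1-\delta$,

$$\|\hat w-w^*\|\le(4\tau+9)qr+12Ksr+\frac{12\log(5^d/\delta)}{sm}.$$

The right side increases with $r$, so $r$ may be any upper bound on the error. Take $s=e^{-c_2\tau^2}$. Since $c_2<1/2$, we have $(4\tau+9)q\le C's$ with $C'$ depending only on $c_2$. Since $m\ge d/(s^2r)$, the last term is at most $12\log(5/\delta)\,sr$. The theorem follows with $C=C'+12K+12\log5$. ∎

### Proof of Proposition 1

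On the event of Theorem 1, with $r\le2$, we have $\|\hat w-w^*\|\le2\gamma<1$. So $\hat w\ne0$, and

$$\big\|\hat w/\|\hat w\|-\hat w\big\|=\big|1-\|\hat w\|\big|\le\|\hat w-w^*\|.$$

The triangle inequality gives the first claim. For the second, condition on the earlier rounds and apply the first claim with the upper bound $R_{t-1}$. Each round is the first to fail with probability at most $\delta$. ∎

### Proof of Theorem 2

We keep the notation of the proof of Lemma 2.

**(a)** As $\tau\to\infty$, Lemma 2 gives $(2/\lambda_\tau)\mathbb EY\to w-w^*$, while $\lambda_\tau/\lambda'_\tau\to2/\sqrt{4-\pi}$. Hence $\mathbb E\hat w-w^*\to(1-2/\sqrt{4-\pi})(w-w^*)$.

**(b)** Let $N$ be the number of samples in $L_w$. It is binomial, and since $\theta\ge r$, its mean satisfies

$$\mu\ge m\,\mathbb P(W,\ \rho<1)=\frac{m\theta}{2\pi}(1-e^{-1/2})\ge\frac{mr}{16}.$$

The event $0<N<\mu/6$ is empty if $\mu\le6$. Otherwise it has probability at most $36/(25\mu)<1/4$, by Chebyshev's inequality.

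Given the planar parts of the samples, the component of $\hat w-w^*$ orthogonal to the plane is $\mathcal N(0,\sigma^2I_{d-2})$. Here $\sigma^2=4N/(\lambda_\tau m)^2\ge N/m^2$, because $\lambda_\tau\le2$. Chernoff's bound gives $\mathbb P(\chi_k^2\le k/50)\le(e/50)^{k/2}<1/4$ for $k\ge1$. So with probability at least $1/2$, either $N=0$ and the error equals $r$, or

$$\|\hat w-w^*\|^2\ge\frac{\mu}{6m^2}\cdot\frac{d-2}{50}\ge\frac{dr}{120^2m}.$$

**(c)** By (2) and (3),

$$\langle w^*-\mathbb E\hat w,w^*\rangle=\frac{r^2}2+\frac{\sqrt{8\pi}}{1+q}\,\mathbb E[\langle g,w^*\rangle;A].$$

On $A\cap W$ we have $|\langle g,w^*\rangle|\le\rho r$, so by (4) this part contributes $O(r^2)$. On $A\setminus W$ we have $\langle g,w^*\rangle\ge\tau$. On each fixed circle of radius $\rho>\tau$, the set $A\setminus W$ is an arc of angle exactly $\theta$ once $\theta$ is small. Fatou's lemma gives $\liminf_{r\to0}\mathbb P(A\setminus W)/r\ge q/(2\pi)$. The claim follows since $1+q\le2$.

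**(d)** For $0<\eta\le\tau$, the event $A$ in (3) is replaced by $A'=A\cap\{\langle g,w\rangle\ge\eta\}$. On $A\cap\{\rho<\tau\}$ the event $W$ occurs, so $\langle g,w\rangle<\langle g,w-w^*\rangle\le\tau r\le\eta$. Thus $A'\subset\{\rho\ge\tau\}$, and (4) gives

$$\|\mathbb E\hat w-w\|\le\sqrt{8\pi}\,\frac r2\,\mathbb E[\rho;\rho\ge\tau]\le3(\tau+2)qr.$$

For $\eta\notin[0,\tau]$ and $w=w^*$, the variable $(y_i-\hat y_i)\langle x_i,w^*\rangle$ is nonpositive, and is negative with positive probability. The mean step is therefore nonzero. ∎
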